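# A Sharp Randomisation Threshold for Near-Optimal Sequential Decisions under Bounded Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider trials in which at most $k$ of a patient's $N$ treatment decisions may be taken out of the doctor's hands. The doctor may use arbitrary unrecorded information. We assume that the treatment probabilities given this information obey known bounds, and that the doctor's rule is unchanged by the trial. Variables take finitely many values, utilities lie in $[0,1]$, and the distribution of the data is taken as known. Let $\theta_i$ be the largest relative half-width of the bounds at decision $i$, and let $\Theta=\sum_i\theta_i$. We show that, for large $\Theta$, the minimax regret falls from nearly 1 to nearly 0 as $k$ passes through $\Theta$, within a window of order $\Theta^{1/3}$. Above the threshold, a corrected G-recursion finds a near-optimal conditional strategy from a non-adaptive trial. Below it, every adaptive trial fails in the worst case, even when all unconditional strategies are identified from observational data. We also determine, for every $N$ and $k$, the exact worst-case ambiguity in the value of a strategy.

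## 1 INTRODUCTION

Suppose that a patient's dose is reviewed every week for a year, and that we want the best rule for choosing it from the recorded history. Routine records may mislead us, because doctors also act on signs that they do not write down. The standard remedy is to randomise every decision (Murphy, 2005). But patients and doctors may agree to hand over only some of the decisions. The others then remain confounded, and even slight confounding can have an effect that grows exponentially with the number of decisions (Namkoong et al., 2020). It may therefore seem that almost every decision has to be randomised.

Dawid & Didelez (2008) asked which data situations identify an optimal strategy, and noted that the answer bears on the design of experiments. They showed that optimal strategies can fail the identification criteria that unconditional ones satisfy. They also showed that, for optimal strategies, their general graphical check reduces to *simple stability*. Full randomisation guarantees simple stability, whereas a single confounded decision can destroy it. Here we address the situations in between: how many decisions per patient must be randomised to obtain a strategy that is nearly optimal?

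We place no restriction on the causal structure beyond time order. Instead we assume that the doctor's treatment probabilities, given everything the doctor knows, obey known bounds, and that the doctor follows the same rule inside and outside the trial. Our main result is a sharp threshold for the worst case. As an example, let decisions be binary, with each option having probability at least $\delta$ whatever the doctor knows. Then the threshold is

$$k=(1-2\delta)N .$$

If the probabilities lie between $1/3$ and $2/3$ and $N$ is large, it suffices to randomise just over a third of each patient's decisions. The other decisions stay confounded in every patient, and yet the regret tends to zero. With just under a third, there are problems in which the best strategy almost always succeeds, while the strategy we choose almost always fails. Like those of Dawid & Didelez, these statements concern what can be deduced from exact distributions.

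Sections 2 and 3 set out the assumptions and the trials. Section 4 gives the corrected G-recursion and its exact worst-case error, and section 5 gives the threshold. Earlier work is discussed in section 6 and limitations in section 7. Proofs are in the appendix.

## 2 NOTATION AND ASSUMPTIONS

The variables occur in the order $L_1,U_1,A_1,\ldots,L_N,U_N,A_N,Y$, and each takes finitely many values. The $L_i$ are recorded covariates, the $U_i$ are unrecorded, and $Y\in[0,1]$ is the utility. The action $A_i$ lies in a set $\mathcal A_i$ with at least two elements. We write $H_i=(\mathbf A^{<i},\mathbf L^{\le i})$ for the recorded history before decision $i$.

A strategy $\mathbf s$ consists of distributions $s_i(a_i\mid h_i)$, $i=1,\ldots,N$. Its *value* is $V(\mathbf s)=E(Y;\mathbf s)$, and its *regret* is $\max_{\mathbf s'}V(\mathbf s')-V(\mathbf s)$. We denote the doctor's proposed action by $B_i$. In the observational regime $o$ we have $A_i=B_i$ for all $i$.

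**Assumption 1 (extended stability).** The distributions $p(l_i,u_i\mid \mathbf a^{<i},\mathbf l^{<i},\mathbf u^{<i})$ and $p(y\mid\mathbf a,\mathbf l,\mathbf u)$ are the same in all regimes.

**Assumption 2 (stable usual care).** In every regime, $B_i$ is drawn from the same distribution $p(\cdot\mid h_i,\mathbf u^{\le i};o)$. Proposals and the investigator's choices affect later covariates, hidden variables, proposals and $Y$ only through the actions taken.

**Assumption 3 (bounded confounding).** For all $h_i$ and $\mathbf u^{\le i}$, the distribution $p(\cdot\mid h_i,\mathbf u^{\le i};o)$ belongs to a known non-empty compact set $\mathcal P_i$ of strictly positive distributions on $\mathcal A_i$.

Assumption 1 is that of Dawid & Didelez (2008). Assumption 2 lets us mix usual care with intervention, as they do in their auxiliary distributions $p_i$. Assumption 3 is a quantitative form of positivity given the hidden variables.

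We regard $N$, the $\mathcal A_i$ and the $\mathcal P_i$ as fixed. A *model* is any choice of the remaining state spaces and distributions that satisfies Assumptions 1–3. In particular, the hidden variables may have any finite number of states, may persist over time, and may respond to treatment.

Let $\underline p_i(a)$ and $\overline p_i(a)$ be the least and greatest probability of $a$ over $\mathcal P_i$. Define

$$c_i(a)=\frac{\overline p_i(a)+\underline p_i(a)}2,\qquad 
\theta_i=\max_{a\in\mathcal A_i}\frac{\overline p_i(a)-\underline p_i(a)}{\overline p_i(a)+\underline p_i(a)},\qquad 
\Theta=\sum_{i=1}^N\theta_i .$$

Then $0\le\theta_i<1$, and

$$x_i:=\frac{p(a_i\mid h_i,\mathbf u^{\le i};o)}{c_i(a_i)}\in[1-\theta_i,\,1+\theta_i]. \tag{1}$$

For binary actions with probabilities in $[\delta,1-\delta]$ we have $c_i=1/2$ and $\theta_i=1-2\delta$.

## 3 PARTIALLY RANDOMISED TRIALS

For $S\subseteq\{1,\ldots,N\}$, *arm $S$* draws $A_i$ uniformly at random for $i\in S$ and leaves the other decisions to the doctor. Only $(\mathbf A,\mathbf L,Y)$ need be recorded. Our positive results use only the arms with $|S|\le k$.

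Our negative results allow much more. In a *$k$-design* the investigator sees the recorded history and the proposals $\mathbf B^{\le i}$, and then chooses $A_i$, possibly at random. The only restriction is that $A_i\ne B_i$ at most $k$ times for any patient. Every arm with $|S|\le k$ is a $k$-design. The *$k$-data* of a model are the distributions of $(\mathbf A,\mathbf B,\mathbf L,Y)$ under all $k$-designs.

We measure what the $k$-data leave undetermined in two ways.

**Ambiguity:** $W_k$ is the supremum of $|V_M(\mathbf s)-V_{M'}(\mathbf s)|$ over strategies $\mathbf s$ and pairs of models $M,M'$ with the same $k$-data.

**Minimax regret:** $R_k$ is the infimum, over possibly randomised rules that choose a strategy from the $k$-data, of the supremum over models of the expected regret.

## 4 IDENTIFIABILITY OF VALUES

### 4.1 COMBINING ARMS

For a trajectory $\omega=(\mathbf a,\mathbf l,y)$ put

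$$\lambda(\omega,\mathbf u)=p(y\mid\mathbf a,\mathbf l,\mathbf u)\prod_i p(l_i,u_i\mid\mathbf a^{<i},\mathbf l^{<i},\mathbf u^{<i}),\qquad Q(\omega)=\sum_{\mathbf u}\lambda(\omega,\mathbf u).$$

By Assumption 1,

$$p(\omega;\mathbf s)=Q(\omega)\prod_i s_i(a_i\mid h_i), \tag{2}$$

so $Q$ determines the value of every strategy. Let $d_S(\mathbf a)=\prod_{i\in S}|\mathcal A_i|^{-1}\prod_{i\notin S}c_i(a_i)$. From arm $S$ we obtain

$$Q_S(\omega):=\frac{p(\omega;S)}{d_S(\mathbf a)}=\sum_{\mathbf u}\lambda(\omega,\mathbf u)\prod_{i\notin S}x_i , \tag{3}$$

where $x_i$ depends on $(\omega,\mathbf u)$ as in (1).

Each arm other than the fully randomised one can be biased, but the biases can be made to offset one another. For $N=2$ and $k=1$,

$$Q_{\{1\}}+Q_{\{2\}}-Q_\emptyset=\sum_{\mathbf u}\lambda(\omega,\mathbf u)\{1-(1-x_1)(1-x_2)\},$$

which equals $Q$ up to a relative error of $\theta_1\theta_2$.

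In general, let $\mathcal F_k$ be the space of real polynomials

$$f(\mathbf x)=\sum_{|S|\le k}w_S\prod_{i\notin S}x_i ,$$

and define

$$E_k(\boldsymbol\theta)=\min_{f\in\mathcal F_k}\ \max_{\mathbf x\in\prod_i[1-\theta_i,1+\theta_i]}|1-f(\mathbf x)|. \tag{4}$$

Since $f$ is affine in each coordinate, the maximum is attained at a vertex, so (4) is a finite linear programme. Clearly $E_k\le 1$, with $E_k=0$ for $k\ge N$. Also $E_k$ is non-increasing in $k$ and non-decreasing in each $\theta_i$.

### 4.2 CORRECTED G-RECURSION

Take weights $w_S$ attaining (4), and put

$$\widehat Q=\sum_{|S|\le k}w_SQ_S,\qquad 
\widehat V(\mathbf s)=\tfrac12+\sum_\omega(y-\tfrac12)\,\widehat Q(\omega)\prod_i s_i(a_i\mid h_i).$$

Although $\widehat Q$ need not be normalised, $\widehat V$ can be maximised by backward induction, as in the G-recursion of Robins (1986). Start from $F(\mathbf a,\mathbf l)=\sum_y(y-\frac12)\widehat Q(\mathbf a,\mathbf l,y)$. For $i=N,\ldots,1$ set

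$$F(\mathbf a^{<i},\mathbf l^{\le i})=\max_{a_i}F(\mathbf a^{\le i},\mathbf l^{\le i}),\qquad 
F(\mathbf a^{<i},\mathbf l^{<i})=\sum_{l_i}F(\mathbf a^{<i},\mathbf l^{\le i}).$$

The maximising actions form a strategy $\widehat{\mathbf s}$ that maximises $\widehat V$.

**Theorem 1.** Suppose Assumptions 1–3 hold.

(a) In every model, $|\widehat V(\mathbf s)-V(\mathbf s)|\le E_k(\boldsymbol\theta)/2$ for all $\mathbf s$, and $\widehat{\mathbf s}$ has regret at most $E_k(\boldsymbol\theta)$. Hence $R_k\le E_k(\boldsymbol\theta)$.

(b) $W_k=E_k(\boldsymbol\theta)$.

**Proof:** see appendix.

Thus $\widehat V$ has the smallest possible worst-case error. Neither adapting the design to the patient nor recording the doctor's proposals can reduce it.

### 4.3 SIZE OF THE ERROR

The extreme cases are elementary. For $k=0$ we can only rescale $\prod_ix_i$, which gives

$$E_0=\tanh\Big(\sum_i\operatorname{artanh}\theta_i\Big).$$

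For $k=N-1$ the only constraint on the multi-affine polynomial $f$ is $f(\mathbf 0)=0$. Linear extrapolation in each coordinate then gives $E_{N-1}=\prod_i\theta_i$. So if all $\theta_i>0$, *exact* identification of all values in all models does require $k=N$.

The error can nevertheless be small much earlier. When all $\theta_i=\theta$, symmetrising $f$ turns (4) into

$$E_k=\min_{\deg P\le k}\ \max_{j=0,\ldots,N}|1-r^jP(j)|,\qquad r=\frac{1-\theta}{1+\theta}.$$

For four binary decisions with probabilities in $[1/3,2/3]$ this gives:

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $E_k$ | $15/17$ | $11/27$ | $5/59$ | $1/81$ | $0$ |

The following bounds locate the drop for arbitrary $\boldsymbol\theta$.

**Theorem 2.** Let $0\le k<N$ and $\boldsymbol\theta\in[0,1)^N$. Then

$$E_k\le\exp\Big\{\sum_i\operatorname{arsinh}(\theta_it)-(k+1)\operatorname{arsinh}t\Big\}\qquad\text{for all }t>0, \tag{5}$$

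$$\frac{1-E_k}{1+E_k}\le\exp\Big\{2k\operatorname{artanh}t-2\sum_i\operatorname{artanh}(\theta_it)\Big\}\qquad\text{for all }0<t<1. \tag{6}$$

**Proof:** see appendix.

To first order in $t$, the two exponents are $(\Theta-k-1)t$ and $2(k-\Theta)t$. The first bound forces $E_k$ towards 0 above $\Theta$, and the second forces it towards 1 below $\Theta$.

## 5 IDENTIFIABILITY OF NEAR-OPTIMAL STRATEGIES

Ambiguous values need not prevent us from choosing a good strategy, so a lower bound on regret requires a further construction. The threshold turns out to be the same.

**Theorem 3.** Suppose Assumptions 1–3 hold. For $0<\varepsilon<1$ put

$$\ell=\log(4/\varepsilon),\qquad \Delta=\max\{\ell,\ \Theta^{1/3}\ell^{2/3}\}.$$

(a) If $k\ge\Theta+2\Delta$, then $R_k\le\varepsilon$. The corrected G-recursion achieves this from the arms with $|S|\le k$.

(b) If $0\le k\le\Theta-3\Delta$, then $R_k\ge1-\varepsilon$. This bound already holds over a finite family of models that share one known causal diagram, in which every unconditional strategy is identified from observational data by the criterion of Pearl & Robins (1995).

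**Proof:** see appendix.

The theorem holds for every choice of the sets $\mathcal P_i$, and $N$ enters only through $\Theta$. Each decision adds $\theta_i$ to the number of randomisations needed per patient. This contribution is zero for a decision with known probabilities, and close to one for a decision that hidden information can almost dictate.

Part (b) gives a quantitative form of the contrast drawn by Dawid & Didelez. In the same problem, the unconditional strategies can need no randomisation at all, while a good conditional strategy needs about $\Theta$ interventions per patient.

The exponent $1/3$ cannot be improved.

**Theorem 4.** Suppose Assumptions 1–3 hold with all $\theta_i$ equal to a fixed $\theta\in(0,1)$. Let $N\to\infty$, with $k$ depending on $N$. Then

$$R_k\to0\quad\text{if and only if}\quad \frac{k-\theta N}{N^{1/3}}\to+\infty .$$

**Proof:** see appendix.

**Remark 1 (varying the randomised decisions).** It is essential that different patients are randomised at different decisions. Suppose that intervention is confined to a fixed set $S$. The construction for Theorem 1(b), applied with $k=0$ to the other decisions, gives an ambiguity of at least $\tanh(\sum_{i\notin S}\operatorname{artanh}\theta_i)$. For a common $\theta>0$ this tends to 1 as the number of decisions outside $S$ grows.

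**Remark 2 (other sensitivity models).** The positive results use only (1). They remain valid when $c_i$ depends on $h_i$ and is computed from the observational distribution.

Consider, for example, binary actions whose odds vary by at most a factor $\Gamma$ over hidden histories (Rosenbaum, 2002). The ratio of a hidden to the corresponding observed treatment probability then lies in $[1/\Gamma,\Gamma]$. So randomising any fixed fraction of decisions above $(\Gamma^2-1)/(\Gamma^2+1)$ makes the regret tend to 0 as $N\to\infty$.

Conversely, this class contains all models with treatment probabilities in $[\delta,\Gamma\delta/(1-\delta+\Gamma\delta)]$. For these, $\theta\to(\Gamma-1)/(\Gamma+1)$ as $\delta\to0$. So for any fixed fraction below $(\Gamma-1)/(\Gamma+1)$ the minimax regret tends to 1. We do not determine the sharp constant for this class.

**Remark 3 (finite samples).** Let $\|w\|=\sum_S|w_S|$, and assign each patient to arm $S$ with probability $|w_S|/\|w\|$. Then

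$$\|w\|\operatorname{sgn}(w_S)\,(Y-\tfrac12)\,\frac{\prod_is_i(A_i\mid H_i)}{d_S(\mathbf A)}$$

has mean $\widehat V(\mathbf s)-\frac12$. Its absolute value is at most $K/2$, where $K=\|w\|/\min_{S,\mathbf a}d_S(\mathbf a)$. Let $\mathcal S$ be a finite class of strategies. By Hoeffding's inequality, with at least $2K^2\eta^{-2}\log(2|\mathcal S|/\gamma)$ independent patients, the empirical maximiser is within $E_k+\eta$ of the best in $\mathcal S$ with probability at least $1-\gamma$.

For binary actions with probabilities in $[\delta,1-\delta]$, $\delta<1/2$, interpolating $f$ at the vertices gives $\|w\|\le2(2/\theta)^N$. Hence $K\le2(4/\theta)^N$.

## 6 RELATION TO EARLIER WORK

Graphical methods decide whether a quantity is exactly identified. This is true of the criteria for conditional strategies (Dawid & Didelez, 2008, 2010; Tian, 2008), and of those for arbitrary collections of experiments (Lee, Correa & Bareinboim, 2019). When all $\theta_i>0$, exact identification fails in our setting for every $k<N$. The threshold at $\Theta$ is therefore invisible to such criteria.

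Sensitivity analysis bounds the value of a strategy from observational data, which is our case $k=0$. Namkoong et al. (2020) exhibit the exponential effect of repeated confounding, and then study confounding at a single decision. Bruns-Smith (2021) obtains tighter bounds when the hidden variables are drawn afresh at each step. Alvarez & Ferrando (2026) bound and select strategies by a backward recursion. We allow persistent confounding at every decision, and ask how much experimentation removes its effect.

Joint effects have been recovered from experiments on single variables under additive noise (Saengkyongam & Silva, 2020) and under an additive outcome mechanism (Kekić, Garrido Mejia & Schölkopf, 2025). We restrict the treatment probabilities instead, and leave the responses arbitrary. Designs that combine usual care with randomisation, or record the doctor's proposal, are studied by Laurendeau, Sarvet & Stensrud (2026), whose aim is to identify regimes that use the doctor's judgement.

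Our tools also have precedents. The duality between indistinguishability at low order and polynomial approximation underlies approximate inclusion–exclusion (Linial & Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016). Problem (4) is a multivariate relative of approximation by incomplete polynomials (Lorentz, 1977; Saff & Totik, 1997). Our proof of (5) uses Hermite's contour formula and a conformal map, in the manner of that theory. The proof of (6) applies the Schwarz lemma along a curve of complex measures of total variation one. The Airy limit used for Theorem 4 is familiar from the analysis of the Lax–Wendroff difference scheme. To our knowledge, the pair of bounds in Theorem 2 and the resulting threshold are new.

## 7 DISCUSSION

Under known bounds on usual care, a trial needs about $\Theta$ randomised decisions per patient to determine a near-optimal strategy, and no adaptive design can manage with substantially fewer. For binary decisions there is a simple reading. A doctor whose probabilities lie in $[\delta,1-\delta]$ behaves as if tossing a fair coin at an expected fraction $2\delta$ of decisions. The trial has to supply only the remaining fraction $1-2\delta$, even though the investigator never learns which decisions were coin tosses.

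Three limitations should be kept in mind. First, the negative results concern the worst case, and particular data may be more informative. Second, Assumption 2 fails if doctors change their practice because they are in a trial or have been overruled. Third, the sample size in Remark 3 is exponential in $N$. Some exponential growth is unavoidable even under full randomisation, since only one unknown sequence of actions may be effective. We have not optimised the exponent, and the best trade-off between the number of patients and the number of randomised decisions remains open.

## APPENDIX

### PROOF OF THEOREM 1

**Part (a).** Let $f$ attain (4). By (3), $\widehat Q(\omega)=\sum_{\mathbf u}\lambda(\omega,\mathbf u)f(\mathbf x)$. Since $\lambda\ge0$, (1) gives $|\widehat Q-Q|\le E_kQ$. Hence, by (2),

$$|\widehat V(\mathbf s)-V(\mathbf s)|\le E_k\sum_\omega|y-\tfrac12|\,p(\omega;\mathbf s)\le E_k/2 .$$

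As $\widehat{\mathbf s}$ maximises $\widehat V$, its regret is at most $E_k$.

**Part (b).** Models with the same $k$-data have the same $\widehat V$, so $W_k\le E_k$.

For the converse, choose for each $i$ an action $a_i^*$ attaining the maximum that defines $\theta_i$. By compactness there are $P_i^{+1},P_i^{-1}\in\mathcal P_i$ with

$$P_i^{u}(a_i^*)=c_i(a_i^*)(1+\theta_iu),\qquad u=\pm1 .$$

**Lemma 1.** Suppose $E=E_k(\boldsymbol\theta)>0$. There are non-negative functions $\nu_+,\nu_-$ on $\{\pm1\}^N$, with total masses $(1+E)/2$ and $(1-E)/2$, such that

$$\sum_{\mathbf u}\nu_+(\mathbf u)\prod_iP_i^{u_i}(b_i)=\sum_{\mathbf u}\nu_-(\mathbf u)\prod_iP_i^{u_i}(b_i) \tag{7}$$

whenever $\mathbf b$ differs from $\mathbf a^*$ in at most $k$ places.

**Proof:** Regard $\mathcal F_k$ as a space of functions of $\mathbf u$ by putting $x_i=1+\theta_iu_i$. Then $E$ is the distance, in the maximum norm, from the constant 1 to this space. By linear programming duality there is a function $\nu$, orthogonal to the space, with $\sum|\nu|=1$ and $\sum\nu=E$. Its positive and negative parts $\nu_\pm$ have the stated masses.

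Each $P_i^{u_i}(b_i)$ is an affine function of $x_i$. Indeed, if $\theta_i>0$ then every function of $u_i$ is affine in $x_i$, and if $\theta_i=0$ then $\mathcal P_i$ has only one element. When $b_i=a_i^*$, this function is a multiple of $x_i$. So the product in (7) belongs to $\mathcal F_k$, and (7) follows from orthogonality. ∎

We may assume $E>0$. Consider two models with no covariates. Both have a baseline hidden variable $(\mathbf U,T)$, where $T\in\{+,-\}$ and $p(\mathbf u,\pm)=\nu_\pm(\mathbf u)$. In both, the doctor draws $B_i$ from $P_i^{U_i}$. In the first model $Y=\mathbf I\{\mathbf A=\mathbf a^*,T=+\}$, and in the second $Y=\mathbf I\{\mathbf A=\mathbf a^*,T=-\}$.

Under any $k$-design, both models give

$$p(\mathbf a,\mathbf b,T=\pm)=D(\mathbf a,\mathbf b)\sum_{\mathbf u}\nu_\pm(\mathbf u)\prod_iP_i^{u_i}(b_i). \tag{8}$$

Here $D$ is the product of the investigator's assignment probabilities. It vanishes if $\mathbf a$ and $\mathbf b$ differ in more than $k$ places.

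If $\mathbf a\neq\mathbf a^*$, then $Y=0$ in both models. If $\mathbf a=\mathbf a^*$, then by (7) the two values of $T$ are equally likely given $(\mathbf a,\mathbf b)$. So the two models have the same $k$-data. The values of the unconditional strategy $\mathbf a^*$ are $(1+E)/2$ and $(1-E)/2$, whence $W_k\ge E$. ∎

### PROOF OF THEOREM 2

We write $\mathrm i$ for the imaginary unit.

**Inequality (5).** As $E_k$ is monotone in $\boldsymbol\theta$ and the bound is continuous, we may assume that all $\theta_i>0$. Fix $t>0$, and put

$$\rho=e^{-\operatorname{arsinh}t},\qquad \kappa_i=e^{-\operatorname{arsinh}(\theta_it)}.$$

These numbers lie in $(0,1)$ and satisfy $1-\rho^2-2t\rho=0$ and $\kappa_i^{-1}-\kappa_i=2\theta_it$. Define

$$\Phi_{\mathbf x}(z)=\prod_{i=1}^N\frac{(1-z^2-2tz)+2tz\,x_i}{1-\kappa_i^2z^2},$$

which is analytic on the closed unit disc, and

$$f(\mathbf x)=1-\frac1{2\pi\mathrm i}\oint_{|z|=1}\Phi_{\mathbf x}(z)\left(\frac{\rho(1-\rho z)}{\rho-z}\right)^{k+1}\frac{dz}z . \tag{9}$$

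This is a multi-affine polynomial in $\mathbf x$, with real coefficients by conjugate symmetry.

We first check that $f\in\mathcal F_k$. The coefficient of $\prod_{i\notin S}x_i$ in $\Phi_{\mathbf x}(z)$ is

$$\frac{(1-z^2-2tz)^{|S|}\,(2tz)^{N-|S|}}{\prod_i(1-\kappa_i^2z^2)} .$$

If $|S|\ge k+1$, its zero at $\rho$ cancels the pole at $\rho$ in (9), leaving only the residue at 0. That residue is 0 if $|S|<N$. If $|S|=N$ it is 1, and cancels the leading 1 in (9). So all coefficients of $f$ with $|S|>k$ vanish.

Now let $z=e^{\mathrm i\varphi}$ and $|x_i-1|\le\theta_i$. Then

$$|1-z^2+2t(x_i-1)z|^2=4\sin^2\varphi+4t^2(x_i-1)^2,$$

$$|1-\kappa_i^2z^2|^2=\kappa_i^2\,(4\sin^2\varphi+4t^2\theta_i^2).$$

Hence $|\Phi_{\mathbf x}(z)|\le\prod_i\kappa_i^{-1}$. Also $|1-\rho z|=|\rho-z|$ on the unit circle. Therefore $|1-f(\mathbf x)|\le\rho^{k+1}\prod_i\kappa_i^{-1}$, which is (5).

**Inequality (6).** Let $r_i=(1-\theta_i)/(1+\theta_i)$. For a new parameter $\rho\in(0,1]$, put $C_i=(1+r_i\rho)(1+r_i/\rho)$ and

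$$\alpha_i(z)=\frac{(1+r_iz)^2}{C_i},\qquad 
\beta_i(z)=-\frac{r_i(\rho-z)(1-\rho z)}{\rho\,C_i}.$$

For $|z|=1$ we have

$$|\alpha_i(z)|+|\beta_i(z)|
=\frac{(1+r_i^2+2r_i\operatorname{Re}z)+(r_i/\rho)(1+\rho^2-2\rho\operatorname{Re}z)}{C_i}=1. \tag{10}$$

Direct substitution gives

$$(1-\theta_i)\alpha_i(0)+(1+\theta_i)\beta_i(0)=0, \tag{11}$$

$$\beta_i(\rho)=0,\qquad \alpha_i(\rho)=\frac{\rho(1+r_i\rho)}{\rho+r_i}. \tag{12}$$

Let $f$ attain (4), and define the polynomial

$$g(z)=\sum_{\mathbf u\in\{\pm1\}^N}f(1+\theta_1u_1,\ldots,1+\theta_Nu_N)\prod_{i:\,u_i=-1}\alpha_i(z)\prod_{i:\,u_i=+1}\beta_i(z).$$

**Lemma 2.** The polynomial $g$ is divisible by $z^{N-k}$. On the unit circle,

$$\Big|g(z)-\prod_i\{\alpha_i(z)+\beta_i(z)\}\Big|\le E_k,\qquad |g(z)|\le1+E_k .$$

**Proof:** The term of $f$ indexed by $S$ contributes

$$w_S\prod_{i\in S}(\alpha_i+\beta_i)\prod_{i\notin S}\{(1-\theta_i)\alpha_i+(1+\theta_i)\beta_i\}$$

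to $g$. By (11) this is divisible by $z^{N-|S|}$, and $|S|\le k$.

Replacing $f$ by the constant 1 in the definition of $g$ gives $\prod_i(\alpha_i+\beta_i)$. By (10), on the unit circle the absolute values of the weights in that definition sum to one. Since $|f-1|\le E_k$ at every vertex, both inequalities follow. ∎

Take $\rho=(1-t)/(1+t)$. The maximum principle, applied to $g(z)/z^{N-k}$, gives $|g(\rho)|\le(1+E_k)\rho^{N-k}$. On the other hand, by (12),

$$g(\rho)=f(1-\theta_1,\ldots,1-\theta_N)\prod_i\alpha_i(\rho)\ \ge\ (1-E_k)\,\rho^N\prod_i\frac{1+r_i\rho}{\rho+r_i}.$$

Thus

$$\frac{1-E_k}{1+E_k}\le\rho^{-k}\prod_i\frac{\rho+r_i}{1+r_i\rho}
=\Big(\frac{1+t}{1-t}\Big)^k\prod_i\frac{1-\theta_it}{1+\theta_it},$$

which is (6). ∎

### PROOF OF THEOREM 3

**Lemma 3.** Let $1\le m<N$, $n=N-m$ and $q=2^m$. Put $E'=E_k(\theta_1,\ldots,\theta_n)$ and $\tau=(1-E')/(1+E')$. Then

$$R_k\ge\frac1{1+(q-1)\tau}-\frac1q .$$

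If $E'>0$, this bound holds over a family of $q$ models with a common diagram satisfying the Pearl–Robins criterion.

**Proof:** If $E'=0$ the bound is zero. Otherwise apply Lemma 1 to the first $n$ decisions, obtaining $\mathbf a^*$ and $\nu_\pm$. Select two actions at each of the last $m$ decisions, and label the resulting $q$ sequences by the elements of $\mathbb Z_q$. For $j\in\mathbb Z_q$, define the model $M_j$ as follows.

(i) There is a baseline hidden variable $(\mathbf U,T)$. Up to a common normalising constant, $p(\mathbf u,+)=\nu_+(\mathbf u)$ and $p(\mathbf u,-)=(q-1)\nu_-(\mathbf u)$. An independent hidden variable $Z$ is uniform on $\mathbb Z_q$.

(ii) For $i\le n$ the doctor draws $B_i$ from $P_i^{U_i}$. For $i>n$ the doctor uses a fixed element of $\mathcal P_i$.

(iii) The only covariate is $L=L_{n+1}=Z+J \pmod q$, where $J$ is generated independently of $Z$. If $\mathbf A^{\le n}\ne\mathbf a^*$, then $J$ is uniform on $\mathbb Z_q$. If $\mathbf A^{\le n}=\mathbf a^*$, then $J=j$ when $T=+$, and $J$ is uniform on $\mathbb Z_q\setminus\{j\}$ when $T=-$.

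(iv) $Y=1$ if the last $m$ actions form the sequence labelled $Z$, and $Y=0$ otherwise.

*The models have the same $k$-data.* Fix a $k$-design, and condition on $(\mathbf A^{\le n},\mathbf B^{\le n})$, whose distribution does not depend on $j$. If $\mathbf A^{\le n}=\mathbf a^*$, then factorising as in (8) and using (7) shows that the odds of $T=+$ against $T=-$ are $1:(q-1)$. So in every case $J$ is conditionally uniform, and $(Z,L)$ is conditionally uniform on $\mathbb Z_q^2$. All later variables are generated from $Z$ and the recorded variables by mechanisms that do not involve $j$.

*Regret.* In $M_j$, consider the strategy that follows $\mathbf a^*$ and then the sequence labelled $L-j$. Its value is

$$p(T=+)=\frac1{1+(q-1)\tau}.$$

Now fix any strategy and draw $j$ uniformly. Then $J$ is uniform and independent of $(Z,\mathbf A^{\le n})$. Hence $Z$ is independent of $(L,\mathbf A^{\le n})$, and so of all the actions. The value of the strategy, averaged over $j$, is therefore at most $1/q$. A rule based on the $k$-data chooses its strategy with the same distribution in every $M_j$. For some $j$ its expected regret is thus at least the stated bound.

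*The diagram.* Absorb $J$ into the mechanism for $L$. The arrows are $(\mathbf U,T)\to A_i\to L$ for $i\le n$, together with $(\mathbf U,T)\to L\leftarrow Z\to Y$, and $A_i\to Y$ for $i>n$. The Pearl–Robins criterion holds if, for each $i$, the history $H_i$ separates $A_i$ from $Y$ once the arrows out of $A_i$ and into later actions are deleted. For $i\le n$, every path from $A_i$ to $Y$ has a collider at $L$, which has no descendants and is not in $H_i$. For $i>n$, the deletion isolates $A_i$. ∎

**Part (a).** If $k\ge N$ or $\Theta=0$, then $E_k=0$. Otherwise let $t=\min\{1,(\ell/\Theta)^{1/3}\}$, so that $\Theta t^3\le\ell$ and $\Delta t=\ell$. For $v\geq0$ we have $v-v^3/6\le\operatorname{arsinh}v\le v$. Hence (5) gives

$$\log E_k\le\Theta t-(\Theta+2\Delta)\Big(t-\frac{t^3}6\Big)\le\frac\ell6-\frac{5\ell}3\le-\ell .$$

Now apply Theorem 1(a).

**Part (b).** Here $\Theta\ge3\Delta\ge3\ell$, so $\Delta=\Theta^{1/3}\ell^{2/3}$. Put $t=(\ell/\Theta)^{1/3}$. Then $\Delta t=\Theta t^3=\ell$ and $t^2=\Delta/\Theta\le1/3$. Consequently

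$$\operatorname{artanh}t\le t+\frac{t^3}{3(1-t^2)}\le t+\frac{t^3}2 .$$

Take $m=\lceil\log_2(2/\varepsilon)\rceil$ in Lemma 3. Then $2/\varepsilon\le q\le4/\varepsilon$ and $m\le\ell/\log2\le3\Delta/2<N$. Put $\Theta'=\sum_{i\le n}\theta_i$. We have

$$n>\Theta'\ge\Theta-m\ge k+3\Delta/2 ,$$

so (6) applies to the first $n$ decisions. Using $\operatorname{artanh}v\ge v$ and $k\le\Theta$, we obtain

$$\log\tau\le kt^3-2(\Theta'-k)t\le\ell-3\ell=-2\ell .$$

Thus $\tau\le\varepsilon^2/16$, and in particular $E'>0$. Lemma 3 now yields

$$R_k\ge1-q\tau-\frac1q\ge1-\frac\varepsilon4-\frac\varepsilon2\ge1-\varepsilon .\qquad∎$$

### PROOF OF THEOREM 4

Sufficiency follows from Theorem 3(a).

For necessity, put $n=N-1$, and let $E_{n,k}$ denote (4) for $n$ decisions with common parameter $\theta$. Lemma 3 with $m=1$ gives $R_k\ge E_{n,k}/2$. If $(k-\theta N)/N^{1/3}$ does not tend to $+\infty$, then there is $\xi\ge0$ such that $k\le\theta n+\xi n^{1/3}$ along a subsequence. By monotonicity in $k$, it suffices to prove that

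$$\liminf_{n\to\infty}E_{n,k}>0\qquad\text{for }k=\lfloor\theta n+\xi n^{1/3}\rfloor .$$

For large $n$ we have $k<n$. Apply Lemma 2 to $n$ decisions with $\rho=1$, dropping the subscripts on $\alpha$ and $\beta$. Then $G(z)=z^{k-n}g(z)$ is a polynomial, and

$$|G(e^{\mathrm i\varphi})-e^{\mathrm ik\varphi}\psi(\varphi)^n|\le E_{n,k}, \tag{13}$$

where

$$\psi(\varphi)=e^{-\mathrm i\varphi}\{\alpha(e^{\mathrm i\varphi})+\beta(e^{\mathrm i\varphi})\}=1-\theta^2+\theta^2\cos\varphi-\mathrm i\theta\sin\varphi .$$

By (10), $|\psi|\le1$. With $c=\theta(1-\theta^2)/2>0$, Taylor expansion gives

$$\log\psi(\varphi)=-\mathrm i\theta\varphi+\mathrm ic\varphi^3/3+O(\varphi^4).$$

Put $\varphi=\zeta n^{-1/3}$. For each fixed real $\zeta$ it follows that

$$e^{\mathrm ik\varphi}\psi(\varphi)^n\to e^{\mathrm i(\xi\zeta+c\zeta^3/3)} .$$

The function $G(e^{\mathrm i\zeta n^{-1/3}})$ is bounded and analytic in the upper half-plane. Its integral over the real line against $(1-\mathrm i\zeta)^{-2}$ is therefore zero. Also $\int_{\mathbb R}|1-\mathrm i\zeta|^{-2}d\zeta=\pi$. So (13) and dominated convergence give

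$$\pi\liminf_{n\to\infty} E_{n,k}\ge|I|,\qquad I=\int_{\mathbb R}\frac{e^{\mathrm i(\xi\zeta+c\zeta^3/3)}}{(1-\mathrm i\zeta)^2}\,d\zeta .$$

To evaluate $I$, move the contour to $\operatorname{Im}\zeta=1$. This is allowed because the numerator is bounded on the strip between the two lines. On the new line the numerator has Gaussian decay. We may therefore substitute $(1-\mathrm i\zeta)^{-2}=\int_0^\infty ve^{-v+\mathrm iv\zeta}dv$ and interchange the integrals. The standard integral representation of the Airy function then gives

$$I=2\pi c^{-1/3}\int_0^\infty ve^{-v}\operatorname{Ai}\{c^{-1/3}(\xi+v)\}\,dv .$$

Since $\operatorname{Ai}>0$ on $[0,\infty)$, we have $I>0$. ∎
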